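# Adapting to All Large-Margin Subsets at Once in Differentially Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On data that is linearly separable with margin $\gamma$, a differentially private learner may have to misclassify about $1/(\gamma^2\varepsilon)$ training points. We ask how many of these errors must fall on points at distance at least $t\gg\gamma$ from the separator. For learners that output an accurate halfspace, the answer is $\tilde\Theta(1/(\gamma t\varepsilon))$ under approximate DP and $\tilde\Theta(1/(\gamma^2\varepsilon))$ under pure DP. For unrestricted classifiers it is $\tilde\Theta(1/(t^2\varepsilon))$. We then show that the barrier for halfspaces can be broken in polynomial time. Our $(\varepsilon,\delta)$-DP algorithm makes $\tilde O\big(\varepsilon^{-1}\exp(5\sqrt{\log(1/\gamma)\log(1/t)})\big)$ such errors, for every separator and every $t$ simultaneously. It takes no margin parameter, tolerates outliers, and keeps the optimal total error up to logarithmic factors. No upper bound on the error depends on the dimension.

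## 1 Introduction

Wang, Zhu and Wang (2025) observed that the margin of pre-trained image features grows quickly as the worst points are deleted. A dataset therefore contains many *margin inlier* sets, ranging from large sets with a small margin to smaller sets with a large margin. They gave an efficient private algorithm that makes
$$\tilde O\left(\frac{1}{\gamma^2\varepsilon}+\frac{|S_{\rm out}|}{\gamma}\right)$$
errors, for the best choice of a deleted set $S_{\rm out}$ and remaining margin $\gamma$.

This guarantee selects one inlier set, and it does not say where the errors go. Suppose the whole dataset has a tiny margin $\gamma$, and a subpopulation lies at constant distance from the separator. On its own, that subpopulation could be learned with $\tilde O(1/\varepsilon)$ errors. The bound above allows $1/(\gamma^2\varepsilon)$ of its members to be misclassified, only because other, correctly labeled points lie near the boundary. The learner cannot simply discard those other points, since it does not know the separator. This suggests a question:

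*Can a single private classifier do as well on every margin inlier set as if the points closer to the boundary were absent?*

It can, provided that it is not required to be a halfspace. Table 1 gives the rates.

**Table 1.** Errors among points of margin at least $t$, when all points have margin at least $\gamma$. Logarithmic factors are omitted. The lower bounds are from Theorem 4.2, and those for halfspaces apply to learners with overall error rate below $1/32$.

| Source of upper bound | Output | Privacy | Upper bound | Lower bound | Polynomial time? |
|---|---|---|---|---|---|
| Nguyễn et al. (2020), known $\gamma$ | halfspace | pure | $\frac1{\gamma^2\varepsilon}$ | $\frac1{\gamma^2\varepsilon}$ | ✗ |
| Wang et al. (2025) | halfspace | approx. | $\frac1{\gamma^2\varepsilon}$ | $\frac1{\gamma t\varepsilon}$ | ✓ |
| Theorem 4.3 | halfspace | approx. | $\frac1{\gamma t\varepsilon}$ | $\frac1{\gamma t\varepsilon}$ | ✓ |
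| **Theorem 4.1** | general | approx. | $\frac1\varepsilon e^{5\sqrt{\log(1/\gamma)\log(1/t)}}$ | $\frac1{t^2\varepsilon}$ | ✓ |
| Theorem 4.4 | decision list | pure | $\frac1{t^2\varepsilon}$ | $\frac1{t^2\varepsilon}$ | ✗ |

### 1.1 Our Contribution

**An efficient algorithm for all inlier sets.** Algorithm 1 matches the total empirical error bound of Wang et al. (2025). When $t=\gamma^{o(1)}$, it lowers the bound on errors at margin $t$ from $\gamma^{-2}/\varepsilon$ to $\gamma^{-o(1)}/\varepsilon$, up to logarithms. Its main ingredient is a private procedure that either improves the current classifier or certifies that few points of a region have a large margin under *any* consistent halfspace.

**Tight rates for proper and improper learning.** We determine the optimal rate, up to logarithms, for halfspaces and for general classifiers, under both pure and approximate DP. On separable data, all four settings have the same optimal total error up to logarithms. They differ polynomially in which points they can protect.

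### 1.2 Related Work

**Private large-margin learning.** Nguyễn, Ullman and Zakynthinou (2020) proved the dimension-free rate $1/(\gamma^2\varepsilon)$. Bun, Carmosino and Sorrell (2020) gave a learner based on private boosting. Bassily, Mohri and Suresh (2022) and Wang et al. (2025) treated non-separable data. These works bound the total error.

**Where private classifiers err.** Mangold et al. (2023) bound the effect of privacy on a group through its margins under the non-private trained model. Sanyal, Hu and Yang (2022) prove that privacy harms minorities in long-tailed data. We measure margins under every comparator halfspace, including those far from the trained model. Without privacy, Guruganesh et al. (2021) bound the total distance of online mistakes from the boundary, with a dependence on the dimension.

**Multi-group learning.** Inlier sets can be viewed as overlapping groups in the sense of Rothblum and Yona (2021). The proof of Theorem 4.4 uses the idea of repairing a group by prepending a rule to a decision list (Tosh and Hsu, 2022). Zhang, Hsu and Balakrishnan (2026) study a noisy version of prepending, and Bun and Fang (2026) learn decision lists privately. We combine prepending with the shifted Gaussian from PAC-Bayes margin analysis (Langford and Shawe-Taylor, 2002).

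**Other techniques.** The algorithm in Theorem 4.3 is output perturbation (Chaudhuri, Monteleoni and Sarwate, 2011), whose dimension-free behavior was noticed by Jain and Thakurta (2014). Our lower bound uses fingerprinting (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). Algorithm 1 uses whitening as in the second-order Perceptron (Cesa-Bianchi, Conconi and Gentile, 2005) and recursive sketching of tensor powers (Ahle et al., 2020). Like BrownBoost (Freund, 2001), it is a booster that gives up on some examples.

## 2 Preliminary

**Symbols and notations.** We write $\mathcal B^d$ for the Euclidean unit ball and $\mathrm{Proj}$ for projection onto a unit ball. Tensors carry the Frobenius norm. We set $u_+=\max\{u,0\}$, $0^0=1$ and $\mathrm{sign}(0)=0$, so a tie counts as an error. The notation $\tilde O$ hides a fixed polynomial in $\log(n/(\beta\delta))$, where $\beta$ is the failure probability; $\delta$ is omitted for pure DP. Running times assume exact real arithmetic and Gaussian sampling.

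**Differential privacy.** Datasets are neighbors if one arises from the other by replacing a record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in O)\le e^\varepsilon\mathbb P(\mathcal M(S')\in O)+\delta$ for all neighbors $S,S'$ and events $O$. Pure DP means $\delta=0$.

We use three standard facts about Gaussian DP (Dong, Roth and Su, 2022):

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $L_2$ sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
- The adaptive composition of $\mu_j$-GDP mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP.
- A $\mu$-GDP mechanism is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP.

**Random projection.** A *JL matrix* with $k$ rows has independent $\mathcal N(0,1/k)$ entries. Fix $n$ vectors and let $k\ge C\zeta^{-2}\log(n/\beta)$, for a universal constant $C$. By the Johnson–Lindenstrauss lemma, with probability $1-\beta$ the matrix preserves each inner product $\langle u,v\rangle$ among them up to $\zeta\|u\|\|v\|$.

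## 3 Settings

**Assumptions.** The dataset $S=((x_i,y_i))_{i=1}^n$ has $x_i\in\mathcal B^d$ and $y_i\in\{\pm1\}$, and is otherwise arbitrary. We take $n\ge3$, $\varepsilon\in(0,1]$ and $\beta,\delta\le1/2$.

**Inlier error.** Put $z_i=y_ix_i$. The margin of point $i$ under a unit vector $w$ is $a_i=\langle w,z_i\rangle$. For a classifier $h$ and $t\in(0,1]$, define
$$\mathrm{err}(h)=\#\{i:h(x_i)\ne y_i\},\qquad \mathrm{err}_{w,t}(h)=\#\{i:a_i\ge t,\ h(x_i)\ne y_i\}.$$
Every subset of $S$ with geometric margin at least $t$ lies in $\{i:a_i\ge t\}$ for some $w$. So these quantities control the errors on all margin inlier sets of Wang et al. (2025).

**Outliers.** Two inlier sets can give opposite labels to the same point, so a bound on $\mathrm{err}_{w,t}$ must charge for points that contradict $w$. We use
$$H(w)=\sum_i(-a_i)_+\ \le\ \#\{i:a_i<0\}.$$
Points with $0\le a_i<t$ contribute nothing to $H(w)$. The benchmark of Wang et al. (2025) for the total error is
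$$m^*=\min_{\|w\|=1,\ 0<\gamma\le1}\left(\frac1{\gamma^2\varepsilon}+\frac{\#\{i:a_i<\gamma\}}{\gamma}\right)\ \ge\ \frac1\varepsilon .$$

## 4 Main Result

**Theorem 4.1 (Efficient adaptation).** *There is an $(\varepsilon,\delta)$-DP algorithm $\mathcal M^*$, with inputs $S,\varepsilon,\delta,\beta$ and running time $\mathrm{poly}(n,d,\log(1/\beta))$, whose output $h$ satisfies the following with probability at least $1-\beta$.*

*(1) $\mathrm{err}(h)\le\tilde O(m^*)$.*

*(2) For all unit $w$, all $t\in(0,1]$ and all $q\in\{1,2,4,8,\dots\}$,*
$$\mathrm{err}_{w,t}(h)\le \frac{1}{t^{4q-3}}\cdot\tilde O\left(\frac{(\varepsilon m^*)^{1/(2q)}}{\varepsilon}+H(w)\right).$$

*(3) If $S$ is separable with margin $\gamma$, then for all unit $w$ with $H(w)=0$ and all $t\in[\gamma,1)$,*
$$\mathrm{err}_{w,t}(h)\le\tilde O\left(\frac1\varepsilon\exp\Big(5\sqrt{\log(1/\gamma)\log(1/t)}\Big)\right).$$

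No private learner that outputs a halfspace has this guarantee, whatever its running time.

**Theorem 4.2 (Lower bounds).** *There are universal constants $c,C>0$ such that the following holds whenever $t\le c$, $\gamma\le ct$, $d\ge\gamma^{-2}\log n$, $n\ge C\log n/(\gamma^2\varepsilon)$ and $\delta\le1/n$. Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. In each case below, there is a dataset $S$ of size $n$ and a unit $w$ separating it with margin $\gamma$ for which the stated bound holds.*

*(1) For any $\mathcal A$, $\ \mathbb E\,\mathrm{err}_{w,t}(\mathcal A(S))\ge c/(t^2\varepsilon)$.*

*(2) Suppose $\mathcal A$ outputs a halfspace $x\mapsto\mathrm{sign}\langle v,x\rangle$. Suppose also that on every dataset with margin $\gamma$ it makes fewer than $n/32$ errors with probability at least $0.9$. Then $\mathbb E\,\mathrm{err}_{w,t}(\mathcal A(S))\ge c/(\gamma t\varepsilon)$.*

*(3) If in addition $\delta=0$, then $\mathbb E\,\mathrm{err}_{w,t}(\mathcal A(S))\ge c/(\gamma^2\varepsilon)$.*

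Part (3) matches the total error of the pure-DP learner of Nguyễn et al. (2020). The next two theorems match parts (2) and (1).

**Theorem 4.3 (Halfspaces).** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that outputs a halfspace $h$ such that, with probability at least $1-\beta$, we have $\mathrm{err}(h)\le\tilde O(m^*)$ and, for all unit $w$ and all $t$,*
$$\mathrm{err}_{w,t}(h)\le\frac{\tilde O(\sqrt{m^*/\varepsilon})+H(w)}t.$$

**Theorem 4.4 (Decision lists).** *There is an $(\varepsilon,0)$-DP algorithm whose output $h$ satisfies, with probability at least $1-\beta$, for all unit $w$ and all $t$,*
$$\mathrm{err}_{w,t}(h)\le\#\{i:a_i<0\}+\frac{8\log n}{t^2\varepsilon}+\frac{2\log(2/\beta)}\varepsilon+1.$$

On separable data, the case $q=1$ of Theorem 4.1 gives $1/(\gamma t\varepsilon)$, the best rate for halfspaces. The case $q=2$ gives $1/(\gamma^{1/2}t^5\varepsilon)$, which is smaller once $t>\gamma^{1/8}$. One classifier satisfies the bounds for all $q$.

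## 5 Algorithms

The algorithm $\mathcal M^*$ starts from a private halfspace and repairs it by boosting. In this section $\mu\le1$ is a GDP budget. We fix
$$L=\lceil\log_2\log_2n\rceil,\quad \kappa=12800^{-2},\quad B=C_3\log n,\quad \rho=C_1\sqrt B,\quad P=\frac{C_2B^3}\mu,\quad R=\frac{8B^2}\kappa,$$
where $C_1,C_2,C_3$ are sufficiently large universal constants, chosen in that order. In particular, $L+1\le B$.

### 5.1 Base Algorithm: Noisy SVM

Let $\sigma_0=(2\log(n/\beta))^{-1/2}$ and $\nu=2/(\sigma_0\mu)$. The algorithm $\mathcal A_{\sf SVM}(S,\mu,\beta)$ computes
$$v=\arg\min_{v'}\ \sum_i(1-\langle v',z_i\rangle)_++\frac\nu2\|v'\|^2$$
and outputs the halfspace with normal $v+\mathcal N(0,\sigma_0^2I)$. This is the algorithm of Theorem 4.3.

### 5.2 Whitened Local Gradients

Take weights $\lambda\in[0,1]^n$, a map $\phi$ from $\mathcal B^d$ into a unit ball, and a scale $\Lambda\ge1$. Write $\phi_i=\phi(x_i)$ and $|\lambda|=\sum_i\lambda_i$. Define
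$$\Sigma=\sum_i\lambda_i\phi_i\phi_i^\top,\qquad A=(I+\Sigma/\Lambda)^{-1},\qquad G(x)=\frac1\Lambda\sum_i\lambda_i\langle\phi(x),A\phi_i\rangle^2z_i.$$
The *local gradient* $G(x)$ is a Perceptron update in which points count according to their similarity to $x$ after whitening. We access it through the tensors
$$M[u]=\frac1\Lambda\sum_i\lambda_i\,A\phi_i\otimes A\phi_i\otimes u_i,\qquad\|u_i\|\le1.$$
Given an accuracy $\eta\in(0,1]$, let $\widehat M[u]$ be $M[u]$ with independent $\mathcal N(0,\eta^2/\rho^2)$ noise added to each entry. We use two subroutines.

- $\mathsf{Learn}(\lambda,\phi,\Lambda,\eta)$ returns the function $\hat f(x)=\langle\widehat M[z],\ \phi(x)\otimes\phi(x)\otimes x\rangle$. This is a noisy version of $\langle G(x),x\rangle$.
- $\mathsf{Filter}(\lambda,\phi,\Lambda,\eta)$ draws a JL matrix $J$ with $O(B)$ rows and sets $u_i=\mathrm{Proj}(Jz_i/2)$. Let $\widehat G(x)$ be the contraction of the first two factors of $\widehat M[u]$ with $\phi(x)\otimes\phi(x)$. It returns the region $\{x:\|\widehat G(x)\|\le\eta/6400\}$.

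### 5.3 Construction of the Main Algorithm

We use data-independent feature maps that approximate $x^{\otimes r_\ell}$, where $r_\ell=2^\ell-1$:
$$\phi^{(0)}(x)=1,\qquad \phi^{(\ell+1)}(x)=\mathrm{Proj}\Big(J_\ell\big(\phi^{(\ell)}(x)\otimes\phi^{(\ell)}(x)\otimes x\big)\Big).$$
The $J_\ell$ are independent JL matrices with $O(4^Ln^2\log n)$ rows.

**Algorithm 1: $\mathcal A_{\sf Repair}(S,\mu)$**

1. Let $h_0=\mathcal A_{\sf SVM}(S,\mu,0.01)$. Let $m$ be $\mathrm{err}(h_0)+\mathcal N(3/\mu,1/\mu^2)$, clipped to $[1,n]$. Draw the feature maps.
2. Set $\Lambda_0=P+300Bm$, $\ \Lambda_{\ell+1}=\sqrt{P\Lambda_\ell}$, $\ \eta_\ell=\sqrt{P/\Lambda_\ell}$, $\ Z=\sum_{\ell=0}^L\eta_\ell^{-2}$ and $T=\lceil RZ\rceil$.
3. Draw independent *levels* $\ell_1,\dots,\ell_T\in\{0,\dots,L\}$ with $\mathbb P(\ell_s=\ell)=\eta_\ell^{-2}/Z$. If $\sum_s\eta_{\ell_s}^2>200R(L+1)$, output $h_0$ and stop.
4. Set $F=Bh_0$ and declare all points *active*.
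5. For $s=1,\dots,T$, with $\ell=\ell_s$:
   - (a) Set $\lambda_i=1/(1+e^{y_iF(x_i)})$ for active $i$, and $\lambda_i=0$ otherwise.
   - (b) Set $Y_0=\mathcal B^d$, and write $\lambda^{(j)}_i=\lambda_i\mathbf 1\{x_i\in Y_j\}$. For $j=0,\dots,\ell-1$, set $Y_{j+1}=Y_j\cap\mathsf{Filter}(\lambda^{(j)},\phi^{(j)},\Lambda_j,\eta_j)$.
   - (c) If $\ell<L$, add $\mathbf 1_{Y_\ell}\cdot\mathsf{Learn}(\lambda^{(\ell)},\phi^{(\ell)},\Lambda_\ell,\eta_\ell)$ to $F$.
   - (d) If $\ell=L$, permanently *retire* each active $i$ with $x_i\in Y_L$ and $y_iF(x_i)\le0$. Then add $\mathbf 1_{Y_L}\cdot\mathrm{sign}(F)$ to $F$.
   - (e) Clip $F$ pointwise to $[-B,B]$.
6. Output $\mathrm{sign}(F)$.

The algorithm $\mathcal M^*$ runs Algorithm 1 independently $N=O(\log(1/\beta))$ times with $\mu=\varepsilon/(2\sqrt{6N\log(1/\delta)})$. It outputs the sign of the sum of the $N$ classifiers.

The scales $\Lambda_\ell$ decrease toward $P$, so the $\eta_\ell$ increase and are at most $1$. We will use
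$$\eta_\ell\Lambda_\ell=\Lambda_{\ell+1},\qquad\Lambda_\ell=P(\Lambda_0/P)^{2^{-\ell}},\qquad \Lambda_0/P\le1+\mu m\le2n,\qquad\Lambda_L\le4P. \tag{1}$$
It follows that $T=O(nB^3)$, and hence $Tne^{-B}\le10^{-3}$ when $C_3$ is large. The function $F$ is stored as its list of updates. Training and prediction therefore take polynomial time.

## 6 Proof Sketch

This section states the lemmas behind Theorem 4.1 and describes the other arguments. Complete proofs are in the appendices.

### 6.1 Large Local Gradients Give Progress

Although the whitening matrix depends on the data, the released tensors are stable.

**Lemma 6.1 (Sensitivity).** *Replacing one triple $(\lambda_i,\phi_i,u_i)$ changes $M[u]$ by at most $3/\Lambda$.*

Call a run of $\mathsf{Filter}$ *accurate* if every data point in the returned region has $\|G(x_i)\|\le\eta/800$, and every other data point has $\|G(x_i)\|^2\ge\kappa\eta^2$.

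**Lemma 6.2 (Subroutines).** *$\mathsf{Filter}$ is accurate with probability at least $1-2e^{-B}$. The output of $\mathsf{Learn}$ satisfies*
$$\mathbb E\sum_i\lambda_i\big(e^{-y_i\hat f(x_i)}-1\big)\le\frac{\eta^2}{\rho^2}|\lambda|-3\sum_i\lambda_i\|G(x_i)\|^2.$$

So weight that a filter rejects can be converted into a decrease of the logistic loss.

### 6.2 Small Local Gradients Certify Small Margins

Call $\phi$ *$r$-faithful* if $|\langle\phi_i,\phi_j\rangle-\langle x_i,x_j\rangle^r|\le1/n$ for all $i,j$.

**Lemma 6.3 (Moment certificate).** *Let $\phi$ be $r$-faithful, and let $Y\subseteq[n]$ satisfy $\|G(x_j)\|\le\tau$ for all $j\in Y$. Then for every unit $w$,*
$$\sum_i\lambda_ia_i^{2r}\le\Lambda\quad\Longrightarrow\quad\sum_{j\in Y}\lambda_j|a_j|^{4r+1}\le200\tau\Lambda+201H(w)+8.$$

The hypothesis ensures that whitening does not erase the direction $w^{\otimes r}$. Points of large margin therefore remain similar to one another on average. If there were many of them, their local gradients would have a large component along $w$. Low-margin points on the correct side cannot cancel this component, because all similarity weights are nonnegative.

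The conclusion of the lemma supplies the hypothesis for the next filter. Each application roughly doubles the order of the moment and takes the square root of $\Lambda/P$.

### 6.3 Boosting with Retirement

Later filters work at smaller scales and cost more privacy. Line 3 runs them less often, so that each level has the same expected value of $\sum_s\eta_\ell^2\mathbf 1\{\ell_s=\ell\}$. This quantity governs both privacy cost and progress.

**Lemma 6.4 (Boosting).** *Fix $h_0$, $m$ and the feature maps, with $\mathrm{err}(h_0)\le m$. With probability at least $0.96$, all of the following hold:*

- *the algorithm does not stop in line 3;*
- *all filters are accurate, and $|\lambda|\le\Lambda_0$ in every round;*
- *at most $900Bm$ points are retired;*
- *every point misclassified by the output is retired.*

Points are retired in only $O(B^3)$ rounds, and only after passing all $L$ filters. Lemma 6.3 then bounds the margin moments of the final errors.

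### 6.4 Halfspaces versus Decision Lists

For Theorem 4.2, we use many low-margin *guard* points to confine any accurate halfspace to a cone. Within this cone, a halfspace can classify a few high-margin *target* points correctly only by revealing their mean direction. Privacy forbids this unless there are about $t/(\gamma\varepsilon)$ targets, or $t^2/(\gamma^2\varepsilon)$ under pure DP. There is room for about $1/t^2$ orthogonal copies of the construction.

For Theorem 4.4, we run the exponential mechanism over decision lists. Its output is unlikely to be much improved by prepending a rule. Many errors at margin $t$ would permit such an improvement.

## 7 Discussion

### 7.1 Population Risk

Let $S$ be drawn i.i.d. from a distribution $\mathcal D$, and fix $w$ and $t$. Exchanging a training point with a fresh one shows that every $(\varepsilon,\delta)$-DP learner satisfies
$$\mathbb E\ \mathbb P_{(x,y)\sim\mathcal D}\big(y\langle w,x\rangle\ge t,\ h(x)\ne y\big)\le\frac{e^\varepsilon}n\,\mathbb E\,\mathrm{err}_{w,t}(h)+\delta.$$
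With $\beta=1/n$, our upper bounds therefore carry over to the expected population error on each inlier region.

### 7.2 Further Improvements and Future Directions

The statistical rates for separable data are settled up to logarithms, but our efficient algorithm does not reach the rate of Theorem 4.4.

**Question 7.1.** Is there a polynomial-time private learner with $\mathrm{err}_{w,t}(h)\le\tilde O(t^{-C}/\varepsilon)$ for a universal constant $C$, for all $t$ and all $w$ with $H(w)=0$?

## Appendix A: Proof of Theorem 4.3

**Privacy.** On neighboring datasets, the two objectives are $\nu$-strongly convex and differ by a $2$-Lipschitz function. Their minimizers thus satisfy $\nu\|v-v'\|^2\le2\|v-v'\|$. The sensitivity is at most $2/\nu=\sigma_0\mu$, so $\mathcal A_{\sf SVM}$ is $\mu$-GDP. For the theorem, take $\mu=\varepsilon/(2\sqrt{2\log(1/\delta)})$. The rest of the proof uses only $1/\mu=\tilde O(1/\varepsilon)$.

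**Utility.** By optimality, $\nu v=\sum_i\alpha_iz_i$ for some $\alpha_i\in[0,1]$, with $\alpha_i=1$ if $\langle v,z_i\rangle<1$ and $\alpha_i=0$ if $\langle v,z_i\rangle>1$. The total hinge loss is therefore
$$\sum_i\alpha_i(1-\langle v,z_i\rangle)=\sum_i\alpha_i-\nu\|v\|^2.$$
Writing $\mathrm{OPT}$ for the optimal objective value, we get $\sum_i\alpha_i\le2\,\mathrm{OPT}$ and $\nu\|v\|^2\le2\,\mathrm{OPT}$. Evaluating the objective at $w/\gamma$ gives $\mathrm{OPT}\le\nu/(2\gamma^2)+2\#\{i:a_i<\gamma\}/\gamma$ for every $w$ and $\gamma\le1$. Hence $\mathrm{OPT}=\tilde O(m^*)$.

With probability at least $1-\beta$, the noise has inner product greater than $-1$ with every $z_i$. Each misclassified point then has $\alpha_i=1$. So $\mathrm{err}(h)\le2\,\mathrm{OPT}$, and
$$t\cdot\mathrm{err}_{w,t}(h)\le\sum_i\alpha_i(a_i)_+\le\nu\langle w,v\rangle+H(w)\le\sqrt{2\nu\,\mathrm{OPT}}+H(w).\qquad\blacksquare$$

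## Appendix B: Technical Lemmas for Local Gradients

Write $K_{ij}=\langle\phi_i,A\phi_j\rangle$, so that $|K_{ij}|\le1$. Since $s/(1+s/\Lambda)^2\le\Lambda/4$ for $s\ge0$,
$$A\Sigma A\preceq\frac\Lambda4I,\qquad\text{and hence}\qquad\sum_j\lambda_jK_{ij}^2\le\frac\Lambda4,\qquad\|G(x_i)\|\le\frac14.\tag{2}$$

### B.1 Proof of Lemma 6.1

It suffices to show that adding a triple $(\lambda_0,\phi_0,u_0)$ changes $\Lambda M[u]$ by at most $3/2$. Use primes for the enlarged dataset, and let sums run over the old triples.

By the Sherman–Morrison formula, $A-A'=gg^\top$, where $g=cA\phi_0$ and $c^2\le1/\Lambda$. Thus $\|g\|\le\Lambda^{-1/2}$. By (2), also $\sum_i\lambda_i\langle g,\phi_i\rangle^2\le1/4$. We have
$$\begin{aligned}\Lambda(M-M')={}&\sum_i\lambda_i\langle g,\phi_i\rangle\,g\otimes A\phi_i\otimes u_i+\sum_i\lambda_i\langle g,\phi_i\rangle\,A'\phi_i\otimes g\otimes u_i\\&-\lambda_0\,A'\phi_0\otimes A'\phi_0\otimes u_0.\end{aligned}$$

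Let $V$ be the matrix with columns $\sqrt{\lambda_i}A\phi_i\otimes u_i$. Then $VV^\top\preceq A\Sigma A\otimes I\preceq(\Lambda/4)I$. The first sum equals $g\otimes Vb$ with $b_i=\sqrt{\lambda_i}\langle g,\phi_i\rangle$. Its norm is at most $\Lambda^{-1/2}\cdot\frac{\sqrt\Lambda}2\cdot\frac12=\frac14$.

The second sum obeys the same bound, because $A'\Sigma A'\preceq A'\Sigma'A'\preceq(\Lambda/4)I$. The last term has norm at most $1$. $\blacksquare$

### B.2 Proof of Lemma 6.2

**Filter.** With probability at least $1-e^{-B}$, the matrix $J$ preserves the norms of all $z_i$ and $G(x_i)$ within a factor of $2$. Then $u_i=Jz_i/2$, and so $\widehat G(x_i)=JG(x_i)/2+\xi_i$, where
$$\|G(x_i)\|/4\le\|JG(x_i)/2\|\le\|G(x_i)\|.$$
Each noise vector $\xi_i$ has $O(B)$ independent Gaussian coordinates of variance at most $\eta^2/\rho^2$. For large $C_1$, all $\|\xi_i\|\le\eta/12800$ with probability at least $1-e^{-B}$.

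A retained point then has $\|G(x_i)\|\le12\eta/12800\le\eta/800$. A rejected point has $\|G(x_i)\|\ge\eta/12800$.

**Learn.** Let $W_{ij}=\sqrt{\lambda_i\lambda_j}K_{ij}^2/\Lambda$. This matrix is positive semidefinite by the Schur product theorem. It has the same eigenvalues as the nonnegative matrix $(K_{ij}^2\lambda_j/\Lambda)$, whose row sums are at most $1/4$ by (2). Hence $W\succeq4W^2$.

Let $X$ have rows $\sqrt{\lambda_i}z_i$, so that $WX$ has rows $\sqrt{\lambda_i}G(x_i)$. With $v_i=\langle G(x_i),z_i\rangle$,
$$\sum_i\lambda_iv_i=\mathrm{tr}(X^\top WX)\ge4\,\mathrm{tr}(X^\top W^2X)=4\sum_i\lambda_i\|G(x_i)\|^2.$$
Since $|v_i|\le\|G(x_i)\|\le1/4$, we have $e^{-v_i}\le1-v_i+v_i^2$. Therefore
$$\sum_i\lambda_ie^{-v_i}\le|\lambda|-3\sum_i\lambda_i\|G(x_i)\|^2.$$
Finally, $y_i\hat f(x_i)$ is Gaussian with mean $v_i$ and variance at most $\eta^2/\rho^2\le1$. So $\mathbb Ee^{-y_i\hat f(x_i)}\le(1+\eta^2/\rho^2)e^{-v_i}$, and the claim follows. $\blacksquare$

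### B.3 Proof of Lemma 6.3

**Step 1: representing $w$ in feature space.** Let $c_i=\langle w,x_i\rangle^r=\langle w^{\otimes r},x_i^{\otimes r}\rangle$. The Gram matrix of the vectors $x_i^{\otimes r}$ dominates $cc^\top$. If $\Phi$ has rows $\phi_i$, faithfulness therefore gives $\Phi\Phi^\top+I\succeq cc^\top$.

This says that $c$ is the image under $[\Phi\ \ I]$ of a vector of norm at most $1$. So there are $u,\xi$ with $\|u\|,\|\xi\|\le1$ and
$$c_i=b_i+\xi_i,\qquad b_i:=\langle u,\phi_i\rangle.$$

**Step 2: whitening preserves $u$.** Since $c_i^2=a_i^{2r}$, the hypothesis gives $\sum_i\lambda_ib_i^2\le2\Lambda+2\le4\Lambda$. Thus $u^\top A^{-1}u\le5$. By Cauchy–Schwarz, $A\succeq uu^\top/5$, and so
$$A\otimes A\succeq\tfrac1{25}(u\otimes u)(u\otimes u)^\top.\tag{3}$$

**Step 3: bounding one quadratic form in two ways.** Let $Y_+=\{j\in Y:a_j>0\}$. For $j\in Y$ we have $\sum_i\lambda_iK_{ij}^2a_i=\Lambda\langle w,G(x_j)\rangle\le\tau\Lambda$. The negative terms of this sum total at least $-H(w)$, so
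$$\sum_{i\in Y_+}\lambda_iK_{ij}^2a_i\le\tau\Lambda+H(w).\tag{4}$$
Put $Q=\sum_{j\in Y_+}\lambda_ja_jb_j^4$. Apply (3) to the tensor $\sum_{j\in Y_+}\lambda_ja_jb_j^2\,\phi_j\otimes\phi_j$. Then use $b_i^2b_j^2\le(b_i^4+b_j^4)/2$ and (4):
$$\frac{Q^2}{25}\le\sum_{i,j\in Y_+}\lambda_i\lambda_ja_ia_jb_i^2b_j^2K_{ij}^2\le\sum_{j\in Y_+}\lambda_ja_jb_j^4\sum_{i\in Y_+}\lambda_iK_{ij}^2a_i\le Q\,(\tau\Lambda+H(w)).$$
Hence $Q\le25(\tau\Lambda+H(w))$.

Since $a_j^{4r}=c_j^4\le8b_j^4+8\xi_j^4$, the indices in $Y_+$ contribute at most $8Q+8$ to the sum in the lemma. The remaining indices contribute at most $H(w)$. $\blacksquare$

### B.4 Faithfulness of the Feature Maps

**Lemma B.1.** *With probability at least $0.99$, each $\phi^{(\ell)}$ with $\ell\le L$ is $r_\ell$-faithful.*

*Proof.* Let $\zeta=2^{-L-1}/n$. With probability at least $0.99$, each $J_\ell$ preserves up to $\zeta$ the inner products of the $n$ tensors to which it is applied. The images then have squared norm at most $1+\zeta$. Projecting them changes each inner product by at most another $\zeta$.

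Let $\Delta_\ell$ be the largest inner product error at level $\ell$. Since $r_{\ell+1}=2r_\ell+1$, we have $\Delta_0=0$ and $\Delta_{\ell+1}\le2\Delta_\ell+2\zeta$. Hence $\Delta_\ell\le2^{\ell+1}\zeta\le1/n$. $\blacksquare$

## Appendix C: Proof of Theorem 4.1

### C.1 Privacy Analysis

The releases of $h_0$ and $m$ are each $\mu$-GDP. Given these, the levels and the JL matrices are independent of the data, so we may fix them.

Given all earlier releases, the weight $\lambda_i^{(j)}$ depends only on record $i$. This includes whether $i$ has been retired. By Lemma 6.1, a subroutine call at scale $\Lambda_j$ therefore has GDP parameter
$$\frac{3/\Lambda_j}{\eta_j/\rho}=\frac{3\rho\eta_j}P.$$
A round of level $\ell$ makes at most $L$ calls, each with $\eta_j\le\eta_\ell$. By the test in line 3, the squared parameters of all calls sum to at most
$$\frac{9\rho^2L}{P^2}\cdot200R(L+1)=\frac{O(B^5)}{P^2}\le\mu^2.$$
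So Algorithm 1 is $\sqrt3\mu$-GDP, and $\mathcal M^*$ is $\varepsilon/(2\sqrt{2\log(1/\delta)})$-GDP. This implies $(\varepsilon,\delta)$-DP.

### C.2 Proof of Lemma 6.4

We have $\mathbb E\sum_s\eta_{\ell_s}^2=T(L+1)/Z\le2R(L+1)$. By Markov's inequality, the algorithm stops in line 3 with probability at most $0.01$.

We analyze a process that omits this test and, in each round, runs all $L$ filters before drawing the level. The extra filters do not affect the updates. The process can thus be coupled to agree with Algorithm 1 whenever the latter does not stop.

**The potential.** Let $\psi(u)=\log(1+e^{-u})$, and define
$$\Psi=\sum_{i\text{ active}}\psi(y_iF(x_i)),\qquad V=\Psi+\tfrac13\#\{\text{retired points}\}.$$
Subscripts will denote values at the end of a round. With $\omega=1/(1+e^u)$,
$$\psi(u+v)-\psi(u)=\log\big(1+\omega(e^{-v}-1)\big)\le\omega(e^{-v}-1).\tag{5}$$
Also $\omega\le\psi(u)\le4B\omega$ for $u\ge-B$, which gives $|\lambda|\le\Psi\le4B|\lambda|$. Initially, $V_0=\Psi_0\le(B+1)m+ne^{-B}$.

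**One round.** Condition on the past and on the filters of round $s$, and suppose these filters are accurate. Write $\lambda(Y)=\sum_{i:x_i\in Y}\lambda_i$.

- If the level is $\ell<L$, then by (5) and Lemma 6.2, step (c) changes $V$ in expectation by at most $\eta_\ell^2\big(|\lambda|/\rho^2-\kappa\lambda(Y_\ell\setminus Y_{\ell+1})\big)$.
- If the level is $L$, each retirement lowers $V$ by at least $\log2-1/3\ge\lambda_i/3$. For every other active point in $Y_L$, the value $y_iF(x_i)$ grows by $1$, which lowers $V$ by at least $\lambda_i/3$ by (5). So step (d) changes $V$ by at most $-\kappa\eta_L^2\lambda(Y_L)$.
- Clipping raises $V$ by at most $ne^{-B}$.

Level $\ell$ has probability $\eta_\ell^{-2}/Z$, and the sets $Y_\ell\setminus Y_{\ell+1}$ together with $Y_L$ partition the domain. Since $L/\rho^2\le\kappa/2$, the conditional expected change satisfies
$$\mathbb E[V_s-V_{s-1}]\le-\frac{\kappa|\lambda|}{2Z}+ne^{-B}\le-\frac{\kappa\Psi_{s-1}}{8BZ}+ne^{-B}.\tag{6}$$
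The same bound holds for $\Psi_s-\Psi_{s-1}$, which is at most $V_s-V_{s-1}$.

**All rounds.** Let $\mathcal E_s$ be the event that all filters in the first $s$ rounds are accurate. Then $\mathbb P(\mathcal E_T)\ge1-2TLe^{-B}\ge0.99$.

By (6), $V_s\mathbf 1_{\mathcal E_s}+(T-s)ne^{-B}$ is a nonnegative supermartingale. Its initial value is at most $3Bm$. By the maximal inequality, it never exceeds $300Bm$, except with probability $0.01$. On $\mathcal E_T$, this gives $|\lambda|\le\Lambda_0$ in every round and at most $900Bm$ retirements.

Iterating (6) for $\Psi$, with $T\ge8B^2Z/\kappa$, gives
$$\mathbb E[\Psi_T\mathbf 1_{\mathcal E_T}]\le e^{-B}\Psi_0+Tne^{-B}\le2\cdot10^{-3}.$$
So the event $\mathcal E_T\cap\{\Psi_T\ge\log2\}$ has probability at most $0.01$. When $\Psi_T<\log2$, every active point is classified correctly. The four failure probabilities sum to at most $0.04$. $\blacksquare$

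### C.3 Utility Analysis

Call a run of Algorithm 1 *successful* if:

- $\mathrm{err}(h_0)=\tilde O(m^*)$, as in Appendix A;
- $\mathrm{err}(h_0)\le m\le\mathrm{err}(h_0)+1+6/\mu$;
- the conclusions of Lemmas B.1 and 6.4 hold.

A run is successful with probability at least $0.9$. In that case $m=\tilde O(m^*)$, and the output makes at most $900Bm=\tilde O(m^*)$ errors.

Fix a successful run, a round of level $L$, and any unit $w$. Let $p_0=0$, and let $p_\ell=2^{\ell+1}-3$ for $\ell\ge1$. Then $p_\ell\le2r_\ell$ and $p_{\ell+1}=4r_\ell+1$. We claim that
$$Q_\ell:=\sum_{i:\,x_i\in Y_\ell}\lambda_i|a_i|^{p_\ell}\le\max\{\Lambda_\ell,\,402H(w)\}\qquad(0\le\ell\le L).\tag{7}$$
For $\ell=0$, this follows from $|\lambda|\le\Lambda_0$. Suppose it holds for some $\ell<L$.

If $Q_\ell\le402H(w)$, we are done because $Q_{\ell+1}\le Q_\ell$. Otherwise $Q_\ell\le\Lambda_\ell$, and Lemma 6.3 applies to the weights $\lambda^{(\ell)}$ with $\tau=\eta_\ell/800$. Using (1) and $\Lambda_{\ell+1}\ge32$,
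$$Q_{\ell+1}\le\Lambda_{\ell+1}/4+8+201H(w)\le\max\{\Lambda_{\ell+1},\,402H(w)\}.$$
This proves (7).

A point retired in this round lies in every $Y_\ell$ and has $\lambda_i\ge1/2$. Since $\eta_L^2\ge1/4$, the test in line 3 allows at most $800R(L+1)=O(B^3)$ rounds of level $L$. So the output $h$ of the run satisfies
$$\sum_{i:\,h(x_i)\ne y_i}|a_i|^{p_\ell}\le O(B^3)\,\big(\Lambda_\ell+H(w)\big)\qquad(1\le\ell\le L).$$
Put $q=2^{\ell-1}$, so that $p_\ell=4q-3$. By (1),
$$\Lambda_\ell\le P(1+\mu m)^{1/(2q)}=\tilde O\big((\varepsilon m^*)^{1/(2q)}/\varepsilon\big).$$
This gives the bound in part (2) for $q\le2^{L-1}$. For larger $q$, it follows from the case $\ell=L$, since $\Lambda_L\le4P=\tilde O(1/\varepsilon)$.

With probability at least $1-\beta$, more than half of the $N$ runs are successful. Every error of the vote is then an error of some successful run. Summing over the successful runs proves parts (1) and (2).

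For part (3), note that $\varepsilon m^*\le\gamma^{-2}$. Let $u=\log(1/\gamma)$, $v=\log(1/t)$ and $q_0=\frac12\sqrt{u/v}\ge\frac12$. Choose $q\in\{1,2,4,\dots\}\cap[q_0,2q_0]$. Then
$$\log\big(\gamma^{-1/q}t^{-4q}\big)=2\sqrt{uv}\,\Big(\frac{q_0}q+\frac q{q_0}\Big)\le5\sqrt{uv}.\qquad\blacksquare$$

## Appendix D: Proof of Theorem 4.2

The letters $k,m,s,D,N$ have a local meaning in this appendix.

### D.1 Arbitrary Classifiers

Let $k=\lfloor t^{-2}\rfloor-1$ and $m=\lfloor1/\varepsilon\rfloor$. For each $j\le k$, include $m$ copies of the basis vector $e_j$ with a common uniformly random label. Fill the rest of the dataset with copies of $(e_{k+1},+1)$. The normalized vector of labels gives every point margin at least $t$.

Fix all labels except that of $e_j$. Let $p$ and $p'$ be the probabilities that $h(e_j)=+1$ when this label is $+1$ and $-1$, respectively. Group privacy gives $p'\ge p/e-m\delta$. So $e_j$ is misclassified with probability at least
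$$\frac{1-p+p'}2\ge\frac{1/e-m\delta}2\ge0.1.$$
The expected number of errors is at least $km/10=\Omega(1/(t^2\varepsilon))$. This proves part (1).

### D.2 A Fingerprinting Lemma

**Lemma D.1.** *Let $\theta$ be uniform on $[-1,1]^D$. Given $\theta$, let $X_1,\dots,X_m\in\{\pm1\}^D$ be independent, with independent coordinates and mean $\theta$. Let $\hat v\in\mathcal B^D$ be an $(\varepsilon,\delta)$-DP function of $X=(X_1,\dots,X_m)$, where $\delta\sqrt D\le\varepsilon\le1$. Then for every $i$,*
$$\mathbb E|\langle\hat v,X_i\rangle|\le6+3m\varepsilon.$$
*If $\delta=0$, then also $\mathbb P(\langle\hat v,X_i\rangle>s)\le e^{m\varepsilon-s^2/2}$ for all $s>0$.*

*Proof.* Given $(X,\hat v)$, the coordinates of $\theta$ are independent rescaled Beta variables. The mean of $\theta$ is $\sum_iX_i/(m+2)$, and each coordinate has variance at most $1/(m+3)$. So $U=\langle\hat v,\theta\rangle$ has conditional variance at most $1/(m+3)$, and
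$$2U-\sum_i\langle\hat v,X_i-\theta\rangle=(m+2)\big(U-\mathbb E[U\mid X,\hat v]\big).$$
Let $\varphi$ be clipping to $[-1,1]$, and let $T_i=\varphi(U)\langle\hat v,X_i-\theta\rangle$. Multiply the identity by $\varphi(U)$ and take expectations. Since $\varphi$ is $1$-Lipschitz, the conditional covariance of $\varphi(U)$ and $U$ is at most the conditional variance of $U$. Hence
$$2\,\mathbb E[U\varphi(U)]\le1+\sum_i\mathbb ET_i.$$

Let $\hat v'$ be the output when $X_i$ is replaced by a fresh sample with the same $\theta$. Define $T_i'$ like $T_i$, with $\hat v'$ in place of $\hat v$. Given $\theta$, the vectors $\hat v'$ and $X_i$ are independent. So $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\mathbb E|\langle\hat v',X_i-\theta\rangle|\le1$.

All these variables are bounded by $2\sqrt D$ in absolute value. Applying privacy to the positive and negative parts of $T_i$ gives
$$\mathbb ET_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})+4\delta\sqrt D\le6\varepsilon.$$
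Since $|u|\le u\varphi(u)+1/4$, we get $\mathbb E|U|\le3/4+3m\varepsilon$. Privacy also gives $\mathbb E|\langle\hat v,X_i-\theta\rangle|\le e^\varepsilon+2\delta\sqrt D\le5$. Adding these bounds proves the first claim.

For the second claim, replace all of $X$ by a fixed input. By group privacy, this changes probabilities by a factor of at most $e^{m\varepsilon}$. The output is now independent of $X_i$, which is uniform on $\{\pm1\}^D$, and Hoeffding's inequality applies. $\blacksquare$

### D.3 Halfspaces

Set
$$k=\Big\lfloor\frac1{512t^2}\Big\rfloor,\qquad\alpha=2\sqrt{\log n},\qquad D=\Big\lceil\frac{\alpha^2t^2}{\gamma^2}\Big\rceil,\qquad N=\Big\lceil\frac n{2k}\Big\rceil,\qquad s=\frac t{64\gamma}.$$
Take $m=\lfloor s/(240\varepsilon)\rfloor$ for part (2), and $m=\lfloor s^2/(4\varepsilon)\rfloor$ for part (3). For small $c$ and large $C$, the assumptions of the theorem give
$$k\ge1,\quad s\ge480,\quad k(D+1)\le d,\quad k(N+m)\le n,\quad\delta\sqrt D\le\varepsilon,\quad N\ge CD.$$

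**Guard directions.** There are unit vectors $g_1,\dots,g_N\in\mathbb R^D$ such that
$$\#\Big\{j:\langle g_j,v\rangle\le-\frac{\|v\|}{4\sqrt D}\Big\}\ge\frac N4\qquad\text{for all }v\in\mathbb R^D.\tag{8}$$
To see this, draw them uniformly from the sphere. One coordinate of a uniform unit vector has density at most $\sqrt{D/(2\pi)}$, so each inequality in (8) holds with probability at least $0.4$. Affine halfspaces have VC dimension $D+1$, so uniform convergence gives (8) with positive probability when $N\ge CD$. Fix such vectors.

**The dataset.** We specify the vectors $z=yx$; the labels may be any fixed sequence. Use $k$ orthogonal blocks $\mathbb R\times\mathbb R^D$. In each block, independently draw $\theta,X_1,\dots,X_m$ as in Lemma D.1, and include
$$\text{guards}\quad\frac12\Big(\frac{2\alpha}{\sqrt D},\,g_j\Big)\quad(j\le N),\qquad\qquad\text{targets}\quad\frac12\Big(-\frac18,\,\frac{X_i}{\sqrt D}\Big)\quad(i\le m).$$
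Fill the remaining positions with copies of one guard. All these vectors lie in the unit ball.

**Margins.** Let $w$ be the normalized concatenation of the vectors $(1,\theta/\sqrt D)$. Before normalization, its norm is at most $\sqrt{2k}\le1/(16t)$.

We have $\mathbb E\langle\theta,X_i\rangle=D/3$. By Hoeffding's inequality,
$$\mathbb P(\langle\theta,g_j\rangle<-\alpha)\le n^{-2},\qquad\mathbb P(\langle\theta,X_i\rangle<D/4)\le e^{-D/288}\le n^{-2}.$$
With probability at least $0.9$, none of these events occurs in any block. Each target then has margin at least $\frac1{16}\cdot16t=t$. Each guard has margin at least $\frac{\alpha}{2\sqrt D}\cdot16t\ge\gamma$.

**Correct targets must be aligned with the output.** Let $(v_0,v)$ be the component of the output normal in a block. Put $\hat v=v/\|v\|$, or $\hat v=0$ if $v=0$. Call the block *intact* if fewer than $N/4$ of its guards are misclassified. Call a target *aligned* if $\langle\hat v,X_i\rangle>s$.

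In an intact block, some guard counted in (8) is classified correctly, which forces $v_0>\|v\|/(8\alpha)$. A correctly classified target in that block then satisfies
$$\langle v,X_i\rangle>\frac{\sqrt D\,v_0}8>\frac{\sqrt D\,\|v\|}{64\alpha}\ge s\|v\|,$$
so it is aligned.

**Few targets are aligned.** Condition on the other blocks and apply Lemma D.1. A given target is aligned with probability at most $(6+3m\varepsilon)/s\le1/40$ in part (2), and at most $e^{-s^2/4}\le1/40$ in part (3). By Markov's inequality, at most $km/4$ targets are aligned, with probability at least $0.9$.

**Conclusion.** With probability at least $0.7$, the margins are as claimed, the learner makes fewer than $n/32$ errors, and at most $km/4$ targets are aligned. Since $N/4\ge n/(8k)$, fewer than $k/4$ blocks then fail to be intact. So at least $km/2$ targets are misclassified.

By averaging, some fixed pair $(S,w)$ with the claimed margins has $\mathbb E\,\mathrm{err}_{w,t}\ge0.35\,km$. This is $\Omega(1/(\gamma t\varepsilon))$ in part (2) and $\Omega(1/(\gamma^2\varepsilon))$ in part (3). $\blacksquare$

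## Appendix E: Proof of Theorem 4.4

**The mechanism.** Let $\vartheta=\sqrt{2\log n}$. A vector $g\in\mathbb R^d$ defines a rule that fires on $x$ when $|\langle g,x\rangle|>\vartheta$, and then predicts $\mathrm{sign}\langle g,x\rangle$. A list of rules predicts with the first rule that fires, and predicts $+1$ if none does.

Let $\pi$ be the law of a list that has length $k\ge0$ with probability $2^{-k-1}$ and has independent $\mathcal N(0,I)$ rules. We output a list $h$ with density proportional to $e^{-\varepsilon\,\mathrm{err}(h)/2}$ with respect to $\pi$. This is an exponential mechanism with sensitivity $1$, so it is $(\varepsilon,0)$-DP (McSherry and Talwar, 2007).

**Prepending gains little.** Write $g\circ h$ for the list $h$ with $g$ prepended, and let $\Delta(g,h)=\mathrm{err}(h)-\mathrm{err}(g\circ h)$. If $g\sim\mathcal N(0,I)$ and $h'\sim\pi$, then $g\circ h'$ has the law $\pi$ conditioned on being nonempty. The conditioning event has probability $1/2$. So the output $h$ satisfies
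$$\mathbb E_h\,\mathbb E_{g}\,e^{\varepsilon\Delta(g,h)/2}=\frac{\mathbb E_{h'\sim\pi}\,\mathbb E_g\,e^{-\varepsilon\,\mathrm{err}(g\circ h')/2}}{\mathbb E_{h'\sim\pi}\,e^{-\varepsilon\,\mathrm{err}(h')/2}}\le2.$$
By Markov's inequality, $\mathbb E_g\,e^{\varepsilon\Delta(g,h)/2}\le2/\beta$ with probability at least $1-\beta$. Fix such an $h$.

Now take any unit $w$ and any $t$, and let $\mathcal Q=\mathcal N(2\vartheta w/t,I)$. Its KL divergence from $\mathcal N(0,I)$ is $4\log n/t^2$. The Donsker–Varadhan inequality gives
$$\frac\varepsilon2\,\mathbb E_{g\sim\mathcal Q}\Delta(g,h)\le\frac{4\log n}{t^2}+\log\frac2\beta.\tag{9}$$

**Inlier errors would give a large gain.** Under $\mathcal Q$, the variable $\langle g,z_i\rangle$ is Gaussian with mean $2\vartheta a_i/t$ and variance at most $1$. If $a_i\ge t$, the rule fires correctly with probability at least $1-1/n$. If $a_i\ge0$, it fires incorrectly with probability at most $1/n$. Therefore
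$$\mathbb E_{g\sim\mathcal Q}\Delta(g,h)\ge\mathrm{err}_{w,t}(h)-\#\{i:a_i<0\}-1.$$
Together with (9), this proves the theorem. $\blacksquare$
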